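\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SOPT}{\mathrm{SOPT}}

\begin{document}
\title{The optimal linear generator of the sliced Wasserstein GAN is near-optimal for the classical one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliced Wasserstein GAN (WGAN) is used as a tractable substitute for the classical WGAN in high dimension. We ask whether its optimal generator is any good for the problem that it replaces. The two losses are not comparable, even between Gaussians in the plane. Nevertheless, we prove that for linear generators and quadratic cost, every optimal solution of the sliced WGAN is optimal for the classical WGAN up to a universal constant factor. The data need only have a finite second moment, and the factor does not depend on the data dimension, the latent dimension or the condition number. For $M$ training samples and latent dimension $r$, the guarantee holds with an additional error of order $\sqrt{(r+\log\log M)/M}$ times the scale of the data. In the high-dimensional regime where the optimal sliced loss vanishes, the sharp factor is $2$, and it is $\sqrt2$ for full latent dimension. No such factor exists in the converse direction, for approximate minimizers of the sliced loss, or for generators with a single ReLU unit.
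\end{abstract}

\section{Introduction}
A Wasserstein GAN (WGAN) \cite{WGAN} fits a generator by minimizing the Wasserstein distance between its output and the data. Optimal transport is costly in high dimension, so this distance is often replaced by its average over one-dimensional projections. The result is the sliced WGAN \cite{Deshpande}.

Exact solutions are known in few cases. For a linear generator, quadratic cost and Gaussian data, the classical WGAN performs principal component analysis (PCA) \cite{Feizi}. For non-Gaussian data, Huang, Shen, Huang, Lin and Lin \cite{Huang} solved the classical WGAN in dimension one. In high dimension they passed to the sliced WGAN, and showed that a linear generator drives the sliced loss to zero when the data are weakly dependent. For the classical problem in high dimension, Wang and Wei \cite{WangWei} give a numerical method. A natural question remains: \emph{how good is the optimal generator of the sliced WGAN for the classical WGAN?}

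The usual tool for such a question is an inequality between the two distances. Zhu, Jiao and Tse \cite{Zhu} showed that a weaker loss gives a constant-factor solution if it dominates the original loss, up to a constant, on pairs of generators. They used this principle to design estimators for Gaussian approximation in Wasserstein distance. The sliced loss fails the hypothesis. The general comparisons, from \cite{Bonnotte} to the recent \cite{Carlier,NWS,Zighem}, are of H\"older type, with exponents that deteriorate with the dimension $d$. The closest linear comparison that we know is due to Thurin, Boyer and Nadjahi \cite{Thurin}. It concerns Gaussians with commuting covariances whose eigenvalues lie in $[a,\kappa a]$, and it loses a factor $\sqrt{(d+2)\kappa}$. The statistical theory in \cite{Nadjahi,Nietert} treats the sliced problem itself.

In this paper, we compare the two \emph{optimizers} directly. The setting is described in Sec.~\ref{sec:problem}. In Sec.~\ref{sec:main} we state that every optimal linear generator of the sliced WGAN is within a universal factor of optimal for the classical WGAN, for arbitrary data and latent dimension. To our knowledge, no such factor was known even in a fixed dimension. We also give a finite-sample version and the sharp constants in the regime studied in \cite{Huang}. The proofs are in Sec.~\ref{sec:proofs}. They build on two devices of \cite{Huang}: the closed-form solution on each slice, and Laplace transforms of quadratic forms in a Gaussian direction. The examples in Sec.~\ref{sec:examples} show where the result stops.

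We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The standard basis vectors are $e_i$, the semidefinite order is $\preceq$, and $\gamma_S=\Nor(0,S)$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Problem Formulation}\label{sec:problem}
Let $X\sim\mu$ be a random vector in $\R^d$ with finite second moment and covariance $\Sigma$. Fix $1\le r\le d$, and let $\mathcal G_r$ be the set of output laws of the linear generators
\[
G(Z)=\theta+\Theta Z,\qquad \theta\in\R^d,\quad\Theta\in\R^{d\times r},\quad Z\sim\Nor(0,\Id_r).
\]
Let $W_2$ be the quadratic Wasserstein distance, and let $\mu_\omega$ be the law of $\omega^TX$. The squared sliced distance $SW_2^2(\mu,\nu)$ is the average of $W_2^2(\mu_\omega,\nu_\omega)$ over the unit sphere. By homogeneity,
\begin{equation}\label{eq:gaussdir}
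d\cdot SW_2^2(\mu,\nu)=\E\,W_2^2(\mu_\omega,\nu_\omega),\qquad\omega\sim\Nor(0,\Id_d).
\end{equation}
The classical and sliced population WGANs are
\[
\OPT=\min_{\nu\in\mathcal G_r}W_2(\mu,\nu),\qquad \SOPT=\min_{\nu\in\mathcal G_r}SW_2(\mu,\nu).
\]
Both objectives are continuous and coercive in $(\theta,\Theta)$, so minimizers exist. We call them \emph{classical optima} and \emph{sliced optima}. Both squared distances split into a term for the means and a term for the centered laws. Hence $\theta=\E X$ at every optimum, and we may assume $\E X=0$.

One always has $\sqrt d\,SW_2\le W_2$. There is no reverse bound on $\mathcal G_r$, even for $d=r=2$. Indeed, the Gaussians with covariances $\mathrm{diag}(1,0)$ and $\mathrm{diag}(1,x^2)$ are at $W_2$ distance $x$, whereas dominated convergence gives
\begin{equation}\label{eq:degenerate}
2\,SW_2^2=\E\Big(\sqrt{\omega_1^2+x^2\omega_2^2}-|\omega_1|\Big)^2=o(x^2)\qquad(x\downarrow0).
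\end{equation}
Table~\ref{tab} places our main theorem among the earlier results.

\begin{table}[t]
\caption{What is known about the sliced loss as a substitute for the classical loss}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
Paper/Theorem & Data & Conclusion\\\hline
\cite[Theorem 2]{Huang} & weakly dependent, $r=d\to\infty$ & $\SOPT\to0$; no bound on $W_2$\\\hline
\cite{Bonnotte,Carlier} & bounded support & H\"older comparison, exponent of order $1/d$\\\hline
\cite{Thurin} & commuting Gaussians, condition number $\kappa$ & $W_2\le\sqrt{(d+2)\kappa}\cdot\sqrt d\,SW_2$\\\hline
Theorem~\ref{thm:main} & finite second moment, any $r$ and $d$ & $W_2\le C\cdot\OPT$ at every sliced optimum\\\hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
\subsection{A universal approximation factor}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $1\le r\le d$ and every $\mu$ on $\R^d$ with finite second moment, every sliced optimum $\nu^*$ satisfies
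\[
W_2(\mu,\nu^*)\le C\cdot\OPT .
\]
\end{theorem}

To describe the proof, define for centered $X$
\begin{equation}\label{eq:rho}
\sigma(\omega)=\sqrt{\omega^T\Sigma\omega},\qquad\rho(\omega)=\max_{\xi}\E[(\omega^TX)\,\xi],
\end{equation}
where $\xi\sim\Nor(0,1)$ ranges over all couplings with $X$. Thus $\rho(\omega)$ is the optimal slope of the one-dimensional WGAN for $\mu_\omega$, computed in \cite[Corollary 1]{Huang}. The quantity $\sigma^2-\rho^2$ is the squared distance from $\mu_\omega$ to the nearest Gaussian. Theorem~\ref{thm:main} follows from the next statement.

\begin{proposition}\label{prop:key}
Let $\mu$ be centered. Suppose that $S_0\succeq0$ has rank at most $r$, and that
\begin{equation}\label{eq:hyp}
0\preceq\Sigma-S_0\preceq\Delta,\qquad\sigma(\omega)^2-\rho(\omega)^2\le\omega^T\Delta\omega\ \ \text{for all }\omega,\qquad\Tr\Delta\le\delta^2 .
\end{equation}
Then every sliced optimum $\gamma_S$ satisfies $W_2(\gamma_\Sigma,\gamma_S)\le C\delta$.
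\end{proposition}

The proof has three steps. Comparing values of the sliced loss gives Frobenius-type bounds on $\Sigma-S$. These suffice when only a bounded number of eigenvalues of $S$ matter. Otherwise, we integrate the first-order optimality condition by parts in $\omega$. This expresses $\Sigma-S$ through the correlations between $X$ and the transport residuals on the slices, and Bessel's inequality bounds these with no dimensional loss. Finally, the second-order condition controls the Lagrange multiplier of the rank constraint.

\begin{remark}
A vanishing sliced loss alone gives no such guarantee. For a stationary Gaussian autoregressive sequence with coefficient $1/2$ and $r=d$, we have $\OPT=0$. The isotropic generator of \cite[Theorem 2]{Huang} has sliced loss tending to zero. Its classical loss is of order $\sqrt d$, because the limiting spectrum of $\Sigma$ is not a point mass.
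\end{remark}

\subsection{Training on samples}
\begin{theorem}\label{thm:sample}
Let $\hat\mu$ be the empirical law of $M\ge3$ independent samples from $\mu$, and let $\hat\nu\in\mathcal G_r$ be any measurable choice of sliced optimum for $\hat\mu$. Then
\[
\E\,W_2(\mu,\hat\nu)\le C\cdot\OPT+C\sqrt{\Tr\Sigma}\,\sqrt{\frac{r+\log\log M}{M}},
\]
where $\OPT$ refers to the population law $\mu$.
\end{theorem}

In contrast, the classical WGAN trained on $\hat\mu$ needs exponentially many samples, already for Gaussian data with $r=d$ \cite{Feizi,Zhu}. So the sliced loss can be exponentially better for training even when the result is judged by the classical loss. Polynomial sample complexity was known for the losses designed in \cite{Feizi,Zhu}. Theorem~\ref{thm:sample} shows that the unmodified sliced loss has it too.

\subsection{Sharp constants and limits of the result}
Let $\kappa_r$ be the sum of the $d-r$ smallest eigenvalues of $\Sigma$, so that $\kappa_r\le\OPT^2$. The condition $\SOPT\to0$ below is what \cite{Huang} calls asymptotic optimality of linear generators.

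\begin{theorem}\label{thm:sharp}
Consider a sequence of problems with $d\to\infty$, $\Tr\Sigma\asymp d$, $\|\Sigma\|=o(d)$ and $\SOPT\to0$. Then every sequence of sliced optima satisfies
\begin{equation}\label{eq:sharp}
W_2^2(\mu,\nu^*)\le2\,\OPT^2+2\kappa_r+o(d).
\end{equation}
In particular, the left side is at most $4\,\OPT^2+o(d)$, and at most $2\,\OPT^2+o(d)$ if $r=d$. Neither $4$ nor $2$ can be decreased.
\end{theorem}

\begin{theorem}\label{thm:limits}
Let $H>1$ be arbitrary.
\begin{itemize}
\item[(a)] There are data, with $r=d$, for which every classical optimum has sliced loss larger than $H\cdot\SOPT$.
\item[(b)] For $r=d=2$, there are data and $\nu\in\mathcal G_2$ with $SW_2(\mu,\nu)\le(1+1/H)\SOPT$ and $W_2(\mu,\nu)>H\cdot\OPT$.
\item[(c)] Consider the generators $\theta+\Theta(Z_1,\dots,Z_5,\max(Z_6,0))^T$ with $\Theta\in\R^{6\times6}$. There are data on $\R^6$ for which every minimizer of $SW_2$ in this class has classical loss more than $H$ times the best in the class.
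\end{itemize}
\end{theorem}

Part (b) shows that Theorem~\ref{thm:main} does not follow from the near-minimality of the sliced loss. Part (c) shows that it depends on the linearity of the generator.

\section{The Proofs}\label{sec:proofs}
Unless stated otherwise, $\mu$ is centered and $\gamma_S$ is a sliced optimum. We choose coordinates with $S=\mathrm{diag}(s_1,\dots,s_d)$ and $s_1\ge\dots\ge s_d$, and we take $\Theta$ to have columns $\sqrt{s_i}\,e_i$, $i\le r$. Let $p$ be the rank of $S$ and $P$ the orthogonal projection onto its range. Put
\[
\tau(\omega)=\sqrt{\omega^TS\omega},\qquad N=\Sigma-S,\qquad n(\omega)=\omega^TN\omega=\sigma^2-\tau^2,\qquad T_i=\sum_{j\ge i}s_j .
\]
For functions of $\omega$, the symbol $\E$ refers to $\omega\sim\Nor(0,\Id_d)$.

\subsection{Slices and tilted directions}
Any coupling of $\omega^TX$ with $\xi$ extends to a coupling of $X$ with $\xi$; compare the unprojected formulation in \cite{Huang}. So the maximum in \eqref{eq:rho} is attained, say by $\xi_\omega$. The function $\rho$ is the support function of the set of vectors $\E[X\xi]$. It is therefore convex and $1$-homogeneous, with $0\le\rho\le\sigma$, and
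\begin{equation}\label{eq:grad}
\nabla\rho(\omega)=\E[X\xi_\omega]\quad\text{for almost every }\omega .
\end{equation}
The loss on one slice is
\begin{equation}\label{eq:w}
w(\omega):=W_2^2\big(\mu_\omega,\Nor(0,\tau^2)\big)=\sigma^2-\rho^2+(\rho-\tau)^2 .
\end{equation}
By \eqref{eq:gaussdir}, $\Theta$ minimizes
\begin{equation}\label{eq:J}
J(\Theta)=\E w=\Tr\Sigma+\|\Theta\|_F^2-2\,\E\big[\rho(\omega)\|\Theta^T\omega\|\big].
\end{equation}

For $t\ge0$ define
\[
k_i(t)=\frac1{1+ts_i},\qquad D(t)=\prod_ik_i(t)^{1/2},\qquad m(t)=\sum_i\big(1-k_i(t)\big)=-\frac{2tD'(t)}{D(t)} .
\]
Let $\E_t$ refer to $\omega\sim\Nor(0,K_t)$, where $K_t=\mathrm{diag}(k_i(t))\preceq\Id$. Then
\begin{equation}\label{eq:tilt}
\E\big[Fe^{-t\tau^2/2}\big]=D(t)\,\E_tF .
\end{equation}
Gaussian hypercontractivity gives $\|n\|_{L^4}\le3\|n\|_{L^2}$ for a quadratic polynomial, and hence $\|n\|_{L^2}\le9\|n\|_{L^1}$. Explicitly,
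\begin{equation}\label{eq:hyper}
\E_tn^2=\big(\Tr K_tN\big)^2+2\phi(t)^2\le81\big(\E_t|n|\big)^2,\qquad\phi(t)^2:=\sum_{j,l}k_j(t)k_l(t)N_{jl}^2 .
\end{equation}
The functions $D$ and $\phi$ are nonincreasing.

If $p\ge5$, then $D(t)=O(t^{-5/2})$, and we define
\begin{equation}\label{eq:star}
\E_*F=\frac{\E[F\tau^{-2}]}{\E\tau^{-2}}=\frac{\int_0^\infty D(t)\,\E_tF\,dt}{\int_0^\infty D(t)\,dt},\qquad\bar K=\E_*[\omega\omega^T]=\mathrm{diag}(\bar k_i).
\end{equation}
Here $0<\bar k_1\le\dots\le\bar k_d\le1$, and $\bar k_i=1$ for $i>p$. The weight $\tau^{-2}$ can distort only two coordinates badly.

\begin{lemma}\label{lem:tilt}
Let $p\ge5$ and $\mathcal I=\{i:\bar k_i<1/3\}$.
\begin{itemize}
\item[(i)] $\int_0^\infty Dm=2\int_0^\infty D$ and $\bar k_1\ge1-2s_1/T_1$.
\item[(ii)] $\mathcal I$ is $\emptyset$, $\{1\}$ or $\{1,2\}$, and $T_i\le3s_i$ for $i\in\mathcal I$.
\item[(iii)] If $m(1)>4$, then $\E_*\tau^{-2}\le1/(m(1)-4)$.
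\end{itemize}
\end{lemma}
\begin{proof}
Write $\langle\cdot\rangle$ for the average over $t$ with density proportional to $D$. Integration by parts gives $\langle m\rangle=2$ and $\langle tm\rangle=4\langle t\rangle$. So the numbers $\alpha_i=1-\bar k_i=\langle ts_i/(1+ts_i)\rangle$ sum to $2$. For $i\le p$ we have $\alpha_j\ge\alpha_i$ when $j\le i$, and $\alpha_j\ge\alpha_is_j/s_i$ when $j\ge i$. Hence
\[
2\ge\alpha_i\,(i-1+T_i/s_i),
\]
which proves (i) and (ii).

The function $m$ is concave and increasing with $m(0)=0$, so $t\,m(1)\le m(t)+t\,m(t)$. Thus $m(1)\langle t\rangle\le2+4\langle t\rangle$. Since $\tau^{-4}=\frac14\int_0^\infty te^{-t\tau^2/2}dt$, we have $\E_*\tau^{-2}=\langle t\rangle/2$, and (iii) follows.
\end{proof}

\subsection{Optimality conditions}
Assume $p\ge5$ in this subsection, and put
\[
\ell=(\E_*w)^{1/2},\qquad\epsilon=3\ell\,(\E_*\tau^{-2})^{1/2}.
\]

\begin{lemma}\label{lem:kkt}
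There are $\lambda\ge0$, a matrix $Q\succeq0$ with $QP=0$ and $\Tr Q=\lambda p$, and matrices $A_1,A_2$ with $\|A_1\|_F,\|A_2\|_F\le\ell$, such that
\begin{equation}\label{eq:identity}
N\bar K=Q-\lambda P+\Sigma^{1/2}A_1+S^{1/2}A_2 .
\end{equation}
If $p<r$, then $\lambda=0$ and $Q=0$. In all cases,
\begin{equation}\label{eq:second}
\|Q\|+\lambda\le(\bar k_i+\epsilon)\,s_i\qquad(i\le p).
\end{equation}
\end{lemma}
\begin{proof}
\emph{First-order condition.} Let $f=\rho/\tau$ and $c=\E\tau^{-2}$. Off $\ker S$, the function $f$ is locally Lipschitz, and $f$ and $\|\nabla f\|$ are bounded by a polynomial times $\tau^{-2}$. Since $\ker S$ has codimension at least $5$, such functions are integrable, and almost every line in a given direction misses $\ker S$. Gaussian integration by parts therefore gives
\[
\Gamma:=\E[\nabla f\,\omega^T]=\E[f\,(\omega\omega^T-\Id)] .
\]
This matrix is symmetric. It has trace zero because $f$ is $0$-homogeneous.

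Differentiating \eqref{eq:J} by dominated convergence gives $\E[f\omega\omega^T]\Theta=\Theta$, so $\Gamma P=(1-\E f)P$. Set
\[
\lambda=(\E f-1)/c,\qquad Q=\Gamma/c+\lambda P .
\]
Then $QP=0$ and $\Tr Q=\lambda p$. For a unit vector $u\in\ker S$, the function $\tau$ is constant along $u$, so $f$ is convex along $u$. Thus $u^T\Gamma u=\E[(u^T\omega)\,\partial_uf]\ge0$. It follows that $Q\succeq0$ and $\lambda\ge0$.

\emph{The identity.} For fixed $\omega$, the residual $R_\omega=\omega^TX-\tau\xi_\omega$ has second moment $w(\omega)$. Write $X=\Sigma^{1/2}X'$, where $X'$ lies in the range of $\Sigma$ and has covariance at most $\Id$. Define
\[
a_1(\omega)=\E[X'R_\omega],\qquad a_2(\omega)=(\rho-\tau)\,S^{1/2}\omega/\tau .
\]
Then $\|a_1\|^2\le w$ by Bessel's inequality, and $\|a_2\|^2\le w$ by \eqref{eq:w}. By \eqref{eq:grad}, $\Sigma^{1/2}a_1=\Sigma\omega-\tau\nabla\rho$, which also shows that $a_1$ is measurable. Consequently
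\[
\tau^2\nabla f=\tau\nabla\rho-\rho\,S\omega/\tau=N\omega-\Sigma^{1/2}a_1-S^{1/2}a_2 .
\]
Multiplying by $\omega^T$ and applying $\E_*$ gives \eqref{eq:identity}, with $A_j=\E_*[a_j\omega^T]$. Under $\E_*$ the coordinates of $\omega$ are orthogonal and have norm at most $1$. A second use of Bessel's inequality gives $\|A_j\|_F^2\le\E_*\|a_j\|^2\le\ell^2$.

\emph{Second-order condition.} If $p=d$, then $Q=0$ and $\lambda=0$, and we are done. Otherwise, fix a unit vector $u\in\ker S$ and an index $i\le r$. Let $\Theta_x$ be obtained by adding $xu$ to the $i$-th column of $\Theta$. Then $\|\Theta_x\|_F^2=\|\Theta\|_F^2+x^2$. The function $x\mapsto\|\Theta_x^T\omega\|$ is convex, and its second derivative at $0$ is $(u^T\omega)^2(\tau^{-1}-s_i\omega_i^2\tau^{-3})$.

Divide $J(\Theta_x)+J(\Theta_{-x})-2J(\Theta)\ge0$ by $2x^2$, and apply Fatou's lemma to the nonnegative second differences. This gives
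\[
\E\big[f\,(u^T\omega)^2(1-s_i\omega_i^2\tau^{-2})\big]\le1,
\]
which is equivalent to
\[
u^TQu+\lambda\le s_i\,\E_*\big[f\,\omega_i^2(u^T\omega)^2\big].
\]
If $p<r$, the choice $i=r$ gives $Q=0$ and $\lambda=0$.

For $i\le p$, use $f\le1+\sqrt w/\tau$ and $\E_*[\omega_i^2(u^T\omega)^2]=\bar k_i$. By the Cauchy--Schwarz inequality,
\[
\E_*\big[\sqrt w\,\tau^{-1}\omega_i^2(u^T\omega)^2\big]\le\ell\,\Big(\E_*\big[\tau^{-2}\omega_i^4(u^T\omega)^4\big]\Big)^{1/2}\le\epsilon .
\]
The last step holds because the weight $\tau^{-4}$ again produces a mixture of the $\E_t$, and $\E_t[\omega_i^4(u^T\omega)^4]\le9$. This proves \eqref{eq:second}.
\end{proof}

Let $\Lambda$ be diagonal, with entries $\lambda/\bar k_i$ for $i\le p$, $i\notin\mathcal I$, and zero elsewhere. Put
\[
\tilde S=S-\Lambda+Q .
\]
Then $\Tr\Lambda\le3\Tr Q$, and \eqref{eq:identity} gives
\begin{equation}\label{eq:columns}
(\Sigma-\tilde S)e_j=
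\begin{cases}
\bar k_j^{-1}\big(\Sigma^{1/2}A_1+S^{1/2}A_2\big)e_j,&j\notin\mathcal I,\\
Ne_j,&j\in\mathcal I .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:kernel}
Every orthogonal projection $\Pi$ of rank at least $d-r$ satisfies
\[
\Tr(\Pi\tilde S)\ge(1-10\epsilon)\Tr Q .
\]
\end{lemma}
\begin{proof}
If $p<r$, then $Q=0$ and $\tilde S=S\succeq0$. Suppose $p=r$. For $i\le r$ with $i\notin\mathcal I$, \eqref{eq:second} gives
\[
\tilde S_{ii}\ge\frac{\|Q\|+\lambda}{\bar k_i+\epsilon}-\frac\lambda{\bar k_i}\ge\frac{\|Q\|}{1+\epsilon}-9\epsilon\lambda .
\]
The final bound also holds for $i\in\mathcal I$, where $\tilde S_{ii}=s_i$. Since $\Tr\Pi\ge d-r$,
\[
\Tr\big((\Id-\Pi)Q\big)\le\|Q\|\Tr\big((\Id-\Pi)(\Id-P)\big)\le\|Q\|\Tr(\Pi P).
\]
Therefore
\[
\Tr(\Pi\tilde S)\ge\frac{\|Q\|\Tr(\Pi P)}{1+\epsilon}-9\epsilon\lambda r+\Tr(\Pi Q)\ge\Big(\frac1{1+\epsilon}-9\epsilon\Big)\Tr Q .\qedhere
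\]
\end{proof}

\subsection{Proof for Proposition \ref{prop:key}}
The case $\delta=0$ follows by letting $\delta\downarrow0$. After scaling, we may assume $\delta=1$.

\begin{lemma}\label{lem:apriori}
Under \eqref{eq:hyp} with $\delta=1$, the following hold.
\begin{itemize}
\item[(i)] $\int_0^1D(t)\,\E_t|n|\,dt\le C\int_0^1D(t)\,dt$.
\item[(ii)] $\E_t|n|\le C(1+m(t))$ for all $t\ge1$.
\item[(iii)] $\sum_{j,l\ge i}N_{jl}^2\le C(1+T_i)$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\beta=\omega^T\Delta\omega$, $b=\beta+\beta^2$, $\tau_0^2=\omega^TS_0\omega$ and $g=|\sigma-\tau|$. If $0\le a\le\sigma$ and $\sigma^2-a^2\le\beta$, then $(\sigma-a)^2\le\beta$ and $\sigma(\sigma-a)\le\beta$. Hence $(\sigma-a)^2\le b/(1+\sigma^2)$. This applies to $a=\rho$ and to $a=\tau_0$, and so $(\rho-\tau_0)^2\le b/(1+\sigma^2)$ as well.

By optimality and \eqref{eq:w}, $\E(\rho-\tau)^2\le\E(\rho-\tau_0)^2$. The triangle inequality then gives
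\[
\E g^2\le\E\frac{4b}{1+\sigma^2}.
\]
Where $g^2\ge8b$, the integrand on the right is at most $g^2/2$. Elsewhere, $1+\tau^2\le(2+16b)(1+\sigma^2)$. Thus $\E g^2\le16\,\E[b(1+8b)/(1+\tau^2)]$. Since $|n|\le g^2+2g\tau\le g^2(1+\tau^2)+1$, we obtain
\[
\E\frac{|n|}{1+\tau^2}\le\E\frac{1+16b+128b^2}{1+\tau^2}.
\]
Insert $(1+\tau^2)^{-1}=\frac12\int_0^\infty e^{-t/2}e^{-t\tau^2/2}dt$ and use \eqref{eq:tilt}. As $\Tr(K_t\Delta)\le1$, we have $\E_tb^2\le C$. Hence
\[
\int_0^\infty e^{-t/2}D(t)\,\E_t|n|\,dt\le C\int_0^\infty e^{-t/2}D(t)\,dt\le C\int_0^1D(t)\,dt,
\]
where the last step uses the monotonicity of $D$.

(ii) By (i), there is $t_0\le1$ with $\E_{t_0}|n|\le C$. By \eqref{eq:hyper}, both $\phi(t_0)$ and $|\Tr K_{t_0}N|$ are at most $C$. For $t\ge1$ we have $\phi(t)\le\phi(t_0)$ and
\[
\big|\Tr(K_t-K_{t_0})N\big|\le\sum_j\Big(1-\frac{k_j(t)}{k_j(t_0)}\Big)k_j(t_0)|N_{jj}|\le m(t)\,\phi(t_0).
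\]
The formula for $\E_tn^2$ in \eqref{eq:hyper} now gives (ii).

(iii) If $T_i\le1$, then $k_j(1)\ge1/2$ for $j\ge i$, and the sum is at most $4\phi(1)^2\le C$. Otherwise put $t=1/T_i$. Again $k_j(t)\ge1/2$ for $j\ge i$, so the sum is at most $4\phi(t)^2$. For $v\ge t$,
\[
\frac{D(t)^2}{D(v)^2}=\prod_j\big(1+(v-t)s_jk_j(t)\big)\ge1+\frac{(v-t)T_i}2\ge\frac v{2t}.
\]
Thus $\int_t^1D\le2\sqrt{2t}\,D(t)\le2\sqrt{2/t}\int_0^tD$. By (i), \eqref{eq:hyper} and the monotonicity of $\phi$,
\[
\phi(t)\int_0^tD\le C\int_0^1D\le Ct^{-1/2}\int_0^tD .
\]
Hence $\phi(t)^2\le CT_i$.
\end{proof}

For a symmetric matrix $L$, put $[L]=\|L\|+\sqrt{\Tr\big(L^2(\Sigma+S)\big)}$. We claim that
\begin{equation}\label{eq:dual}
|\Tr(LN)|\le C\,[L]\qquad\text{for all symmetric }L .
\end{equation}
Since $s_i\|Le_i\|^2\le\Tr(L^2S)$, Lemma~\ref{lem:apriori}(iii) shows that for $a\ge1$,
\begin{equation}\label{eq:row}
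T_i\le as_i\quad\Longrightarrow\quad\sum_{j\ge i}|L_{ij}N_{ij}|\le C\|Le_i\|\sqrt{1+T_i}\le C\sqrt a\,[L].
\end{equation}
We distinguish two cases, using a universal threshold $m_0\ge5$ that is fixed in the first.

\medskip\noindent{\bf Case I: $m(1)>m_0$.} Then $p\ge m(1)>5$. By \eqref{eq:w} and \eqref{eq:hyp},
\[
w\le\beta+|\rho^2-\tau^2|\le2\beta+|n| .
\]
Lemma~\ref{lem:apriori}(i)--(ii) and Lemma~\ref{lem:tilt}(i) give $\E_*|n|\le C$, and $\E_*\beta\le1$. So $\ell\le C$, with a constant that does not involve $m_0$. By Lemma~\ref{lem:tilt}(iii), we can now fix $m_0$ so that $\epsilon\le1/20$.

Split $\Tr(L(\Sigma-\tilde S))$ according to the columns in \eqref{eq:columns}. By the Cauchy--Schwarz inequality, the columns outside $\mathcal I$ contribute at most $6\ell\,[L]$. By Lemma~\ref{lem:tilt}(ii) and \eqref{eq:row}, those in $\mathcal I$ contribute at most $2\sum_{i\in\mathcal I}\sum_{j\ge i}|L_{ij}N_{ij}|\le C[L]$. Thus
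\begin{equation}\label{eq:dualtilde}
\big|\Tr\big(L(\Sigma-\tilde S)\big)\big|\le C\,[L].
\end{equation}

Let $\Pi$ project onto $\ker S_0$, so that $\Tr(\Pi\Sigma)\le1$, and put $y=\Tr(\Pi\tilde S)$. Lemma~\ref{lem:kernel} gives $\Tr Q\le2y$. Hence $\Tr(\Pi S)\le y+\Tr\Lambda\le7y$. Taking $L=\Pi$ in \eqref{eq:dualtilde}, we get
\[
y\le1+C\big(1+\sqrt{1+7y}\big).
\]
Therefore $y$, $\Tr Q$ and $\Tr\Lambda$ are all at most $C$. Since $N=(\Sigma-\tilde S)-\Lambda+Q$, \eqref{eq:dual} follows.

\medskip\noindent{\bf Case II: $m(1)\le m_0$.} Let $i_0$ be the number of indices with $s_i\ge1$. Then $i_0\le2m_0$ and $T_{i_0+1}\le2m_0$, so $T_i\le4m_0s_i$ for $i\le i_0$. By \eqref{eq:row}, the entries $N_{ij}$ with $\min(i,j)\le i_0$ contribute at most $C[L]$ to $\Tr(LN)$. The remaining block of $N$ is a difference of two positive semidefinite matrices. Their traces are $T_{i_0+1}\le C$ and
\[
\sum_{j>i_0}\Sigma_{jj}\le2\,\E_1\sigma^2\le2\,\E_1|n|+2m(1)\le C .
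\]
Here we used $\E_1\tau^2=m(1)$ and Lemma~\ref{lem:apriori}(ii). This block contributes at most $C\|L\|$, and \eqref{eq:dual} follows again.

\medskip
It remains to choose $L$. For $x>0$, let $\Sigma'=\Sigma+x\Id$ and $S'=S+x\Id$. Let $A$ be the positive definite solution of $AS'A=\Sigma'$, and put $z^2=\Tr\big((A-\Id)^2S'\big)$. The map $A$ transports $\gamma_{S'}$ to $\gamma_{\Sigma'}$, so $W_2(\gamma_{\Sigma'},\gamma_{S'})\le z$. For $L=(A-\Id)(A+\Id)^{-1}$ we have $\|L\|\le1$ and
\[
\Tr(LN)=\Tr\big(L(A^2-\Id)S'\big)=z^2,\qquad\Tr\big(L^2(\Sigma+S)\big)\le\Tr\big(L^2(A^2+\Id)S'\big)\le z^2 .
\]
By \eqref{eq:dual}, $z^2\le C(1+z)$, so $z\le C$. Letting $x\downarrow0$ proves the proposition.\qed

\subsection{Proof for Theorem \ref{thm:main}}\label{sec:proofmain}
Let $\gamma_{S_0}$ be a classical optimum, with $S_0=\Theta_0\Theta_0^T$. Couple $X$ and $Z$ so that $\E\|X-\Theta_0Z\|^2=\OPT^2$. For this fixed coupling, $\Theta_0$ minimizes $\E\|X-\Theta Z\|^2$, so $\Theta_0=\E[XZ^T]$. The residual $X-\Theta_0Z$ thus has covariance
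\[
\Delta=\Sigma-S_0\succeq0,\qquad\Tr\Delta=\OPT^2 .
\]
Choosing $\xi$ proportional to $\omega^T\Theta_0Z$ in \eqref{eq:rho} shows that $\rho^2\ge\omega^TS_0\omega$. So \eqref{eq:hyp} holds with $\delta=\OPT$. Adding independent noise with law $\gamma_\Delta$ shows that $W_2(\gamma_{S_0},\gamma_\Sigma)\le\OPT$. By Proposition~\ref{prop:key},
\[
W_2(\mu,\gamma_S)\le W_2(\mu,\gamma_{S_0})+W_2(\gamma_{S_0},\gamma_\Sigma)+W_2(\gamma_\Sigma,\gamma_S)\le(2+C)\,\OPT .
\]
This proves the theorem.\qed

\subsection{Proof for Theorem \ref{thm:sample}}
Let $(X^{(i)},Z^{(i)})$, $i\le M$, be independent copies of the coupling in Sec.~\ref{sec:proofmain}. Let $\hat\Delta$ be the empirical second-moment matrix of the residuals $X^{(i)}-\Theta_0Z^{(i)}$, and let $\hat\delta^2=\Tr\hat\Delta$. Then $\E\hat\delta\le\OPT$. Put
\[
\eta=\sup_{u\in\R^r,\ \|u\|=1}W_2\Big(\frac1M\sum_i\delta_{u^TZ^{(i)}},\ \Nor(0,1)\Big).
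\]
The Appendix recalls why
\begin{equation}\label{eq:eta}
\E\eta\le C\sqrt{(r+\log\log M)/M}.
\end{equation}

Let $\bar X$ and $\hat\Sigma$ be the mean and covariance of $\hat\mu$, and define $\hat\sigma,\hat\rho$ from its centered version. For every $\omega$, the triangle inequality gives
\[
\hat\sigma^2-\hat\rho^2\le W_2^2\big(\hat\mu_\omega,\Nor(0,\omega^TS_0\omega)\big)\le\omega^T\big(2\hat\Delta+2\eta^2S_0\big)\omega .
\]
Let $\hat\Sigma_r$ be a rank-$r$ PCA truncation of $\hat\Sigma$, and let $\Pi$ project onto $\ker S_0$. Then $\Tr(\hat\Sigma-\hat\Sigma_r)\le\Tr(\Pi\hat\Sigma)\le\hat\delta^2$. Apply Proposition~\ref{prop:key} to the centered empirical law, with $\hat\Sigma_r$ in place of $S_0$ and with $2\hat\Delta+2\eta^2S_0+\hat\Sigma-\hat\Sigma_r$ in place of $\Delta$. We obtain
\[
W_2\big(\hat\nu,\Nor(\bar X,\hat\Sigma)\big)\le C\big(\hat\delta+\eta\|\Theta_0\|_F\big).
\]

Next, let $(X',Z')$ be jointly Gaussian with the empirical mean and covariance of the pairs $(X^{(i)},Z^{(i)})$. Given the sample, $X'\sim\Nor(\bar X,\hat\Sigma)$ and $\E\|X'-\Theta_0Z'\|^2=\hat\delta^2$. Write $Z'\sim\Nor(\bar Z,V)$. The mean and standard deviation of a law on $\R$ are $1$-Lipschitz for $W_2$, so $\|\bar Z\|\le\eta$ and $\|V^{1/2}-\Id\|\le\eta$. Representing $Z'$ as $\bar Z+V^{1/2}Z$, we get
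\[
W_2\big(\Nor(\bar X,\hat\Sigma),\gamma_{S_0}\big)\le\hat\delta+\sqrt2\,\eta\|\Theta_0\|_F .
\]
Finally, $W_2(\gamma_{S_0},\mu)=\OPT$ and $\|\Theta_0\|_F^2\le\Tr\Sigma$. The triangle inequality and \eqref{eq:eta} complete the proof.\qed

\subsection{Proof for the upper bound in Theorem \ref{thm:sharp}}
Rescale so that $\Tr\Sigma=1$. Then $\E w\to0$ and $\|\Sigma\|\to0$. Since $(\sigma-\tau)^2\le w$, we have $\E|n|\to0$. By \eqref{eq:hyper} at $t=0$, both $\Tr N$ and $\|N\|_F$ tend to zero. Thus
\begin{equation}\label{eq:trace}
\Tr S\to1,\qquad s_1\to0 .
\end{equation}
In particular, $p\ge5$ eventually, and $\mathcal I=\emptyset$ by Lemma~\ref{lem:tilt}(i).

Once $s_1\le1/20$ and $T_1\ge1/2$, concavity of the logarithm gives $D(t)\le(1+t/20)^{-5}$. So $\E\tau^{-8}$ stays bounded, while $\E\tau^{-2}\ge1/T_1$. Also $\E w^2$ stays bounded, because $w\le\sigma^2+\tau^2$. H\"older's inequality gives
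\[
\ell^2\le T_1\,(\E w)^{1/2}(\E w^2)^{1/4}(\E\tau^{-8})^{1/4}\to0,
\]
and then $\epsilon\to0$. By \eqref{eq:columns}, $\|\Sigma-\tilde S\|_*\le3\ell\,(1+\sqrt{T_1})\to0$.

Apply Lemma~\ref{lem:kernel} with $\Pi$ the projection onto $d-r$ bottom eigenvectors of $\Sigma$. It gives
\begin{equation}\label{eq:missed}
\Tr\big((\Id-P)\Sigma\big)=\Tr Q+o(1)\le\kappa_r+o(1).
\end{equation}
Since $S=P\tilde SP+\Lambda$, the positive semidefinite matrix $S_1=P\Sigma P+\Lambda$ satisfies $\|S-S_1\|_*\to0$. Adding independent noise to reach the common covariance $S+(S_1-S)_+$ shows that $W_2(\gamma_S,\gamma_{S_1})\to0$.

Take $(X,Z)$, $\Theta_0$ and $\Delta$ from Sec.~\ref{sec:proofmain}, and independent vectors $V\sim\gamma_\Delta$ and $V'\sim\gamma_\Lambda$. Then $Y=P(\Theta_0Z+V)+V'$ has law $\gamma_{S_1}$. Using $S_0\preceq\Sigma$ and \eqref{eq:missed},
\[
\E[X^TY]=\Tr(PS_0)\ge\Tr S_0-\Tr\big((\Id-P)\Sigma\big)\ge1-\OPT^2-\kappa_r-o(1).
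\]
As $\E\|X\|^2=1$ and $\E\|Y\|^2\to1$, we get $\E\|X-Y\|^2\le2\,\OPT^2+2\kappa_r+o(1)$. Undoing the scaling gives \eqref{eq:sharp}.\qed

\section{Examples with synthetic data}\label{sec:examples}
\subsection{Sharpness in Theorem \ref{thm:sharp}, and Theorem \ref{thm:limits}(a)}
Let $U_k$ be uniform on the $2k$ points $\pm\sqrt k\,e_i\in\R^k$. It has covariance $\Id_k$. By \eqref{eq:gaussdir} and the law of large numbers in $W_2$, its squared sliced distance to $\gamma_{\Id_k}$ is
\begin{equation}\label{eq:cross}
\E\,W_2^2\Big(\frac1{2k}\sum_{i\le k}(\delta_{\omega_i}+\delta_{-\omega_i}),\ \Nor(0,\|\omega\|^2/k)\Big)\to0 .
\end{equation}
The conditional mean of a standard normal variable on an event of probability $1/(2k)$ is at most $\sqrt{2\log2k}$. Conditioning on $U_k$, we see that every coupling with $Y\sim\gamma_S$ satisfies
\begin{equation}\label{eq:entropy}
\E[U_k^TY]\le\sqrt{2\log(2k)\Tr S}.
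\end{equation}

First take $X=U_d$ and $r=d$. Then $\SOPT\to0$ by \eqref{eq:cross}, and $d-2\log2d\le\OPT^2\le d$ by \eqref{eq:entropy}. A sliced optimum has $\Tr S=d+o(d)$ by \eqref{eq:trace}, so its squared classical loss is $2d+o(d)$. The constant $2$ is therefore sharp. A classical optimum has $\Tr S_0=d-\OPT^2\le2\log2d$, so its sliced loss is at least $1-\sqrt{2\log(2d)/d}$. This proves Theorem~\ref{thm:limits}(a).

Next take $d=2r$, fix $a>0$, and let $X=(\sqrt{1+a}\,U_r,\ Z)$ with $Z\sim\gamma_{\Id_r}$ independent of $U_r$. Let $P_1,P_2$ project onto the two blocks. By \eqref{eq:cross}, $SW_2(\mu,\gamma_\Sigma)\to0$. Moreover $SW_2(\gamma_\Sigma,\gamma_{(2+a)P_1})\to0$, since both quadratic forms in a Gaussian direction, divided by $r$, tend to $2+a$ in $L^1$. Hence $\SOPT\to0$. Also $\kappa_r=r$, and the generator $(0,Z)$ shows that $\OPT^2\le(1+a)r$.

For a sliced optimum, \eqref{eq:missed} gives
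\[
(1+a)r-a\Tr(PP_2)\ge\Tr(P\Sigma)\ge(1+a)r-o(r),
\]
so $\Tr(PP_2)=o(r)$. For every coupling with $Y\sim\gamma_S$ we have $Y=PY$, and thus
\[
\E[(P_2X)^TY]\le\sqrt{\Tr(PP_2)\Tr S}=o(r).
\]
By \eqref{eq:entropy}, $\E[(P_1X)^TY]\le o(r)$ as well. With \eqref{eq:trace}, this gives $W_2^2(\mu,\gamma_S)=2(2+a)r+o(r)$. Letting $a\downarrow0$ shows that the constant $4$ is sharp.

\subsection{Approximate minimizers: Theorem \ref{thm:limits}(b)}
Let $X=(X_1,0)$, where $X_1$ is centered and its nearest Gaussian is $\Nor(0,1)$, at distance $\delta>0$. A rescaled fine quantization of a Gaussian makes $\delta$ as small as we wish. Then $\rho=|\omega_1|$ and
\[
J=\delta^2+\E(|\omega_1|-\tau)^2 .
\]
So $\min J=\delta^2$, and $\OPT\le\delta$. The generator with covariance $\mathrm{diag}(1,4H^2\delta^2)$ has classical loss at least $2H\delta$. By \eqref{eq:degenerate}, it has $J=(1+o(1))\delta^2$ as $\delta\downarrow0$.

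\subsection{One ReLU unit: Theorem \ref{thm:limits}(c)}
Let $h$ be $\max(Z_6,0)$, standardized to mean $0$ and variance $1$. Direct computation gives $h>-1$ and $\chi:=\E h^3>0$. We write the generators as $Y=\theta+\Theta(Z_1,\dots,Z_5,h)^T$.

Fix $a>0$. There is a sub-Gaussian variable $\zeta$ with the same first three moments as $-h$ and with $W_2(\zeta,h)\le a$. To construct it, replace $h$ by the value $-R$ with probability $v/R^3$, and standardize. As $R\to\infty$, the resulting law tends to that of $h$ in $W_2$ and its third moment tends to $\chi-v$, uniformly in $v\in[0,3\chi]$. For large $R$, the intermediate value theorem gives a $v$ for which the third moment is $-\chi$.

Let $X=(Z_1,\dots,Z_5,x\zeta)$ have independent coordinates, and let $x\downarrow0$. The best classical loss in the class is at most $ax$.

We use the following consequence of Chen and Niles-Weed \cite[Theorem 2.1]{ChenNW}. If two sub-Gaussian laws on $\R$ share their first three moments, then after convolution with $\Nor(0,t)$ their squared $W_2$ distance is $O(t^{-3})$ as $t\to\infty$. Let $\psi(t)$ be this squared distance for $\zeta$ and $-h$. Then $t^2\psi(t)$ is bounded and tends to zero at infinity. In the direction $\omega=(\omega',\omega_6)$, the generator $(Z_1,\dots,Z_5,-xh)$ has squared loss
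\[
x^2\omega_6^2\,\psi(t)=x^6\,\frac{\omega_6^6}{\|\omega'\|^4}\,t^2\psi(t),\qquad t=\frac{\|\omega'\|^2}{x^2\omega_6^2}.
\]
Since $\E\|\omega'\|^{-4}<\infty$ in $\R^5$, dominated convergence shows that its sliced loss is $o(x^3)$.

So any sliced minimizer $Y$ has $SW_2(X,Y)=o(x^3)$. It is centered and its parameters stay bounded, so the fourth moments of $X$ and $Y$ are bounded. By the Cauchy--Schwarz inequality, the cubic form $\E(\omega^TX)^3-\E(\omega^TY)^3$ is then $o(x^3)$ in $L^2$ of the unit sphere. All norms on cubic forms in six variables are equivalent. Evaluating at $e_6$ gives $-\chi x^3-\chi\Theta_{66}^3=o(x^3)$, that is,
\[
\Theta_{66}=-(1+o(1))\,x .
\]
Thus $-Y_6/x$ is $(1+o(1))h$ plus an independent centered Gaussian. Since $h>-1$, Jensen's inequality gives
\[
W_2^2(Y_6/x,\,h)\ge\E(-Y_6/x-1)_+^2\ge c_0^2-o(1),\qquad c_0^2=\E(h-1)_+^2>0 .
\]
Hence $W_2(X,Y)\ge(c_0-a-o(1))\,x$. Taking $a$ small, and then $x$ small, proves the claim.

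In this example the sliced WGAN selects the sign of the ReLU weight by the third moment of the data. The one-dimensional classical WGAN selects it by the covariance criterion of \cite[Theorem 1]{Huang}, and a few outliers make the two rules disagree.

\section{Conclusion}
For linear generators and quadratic cost, solving the sliced WGAN exactly solves the classical WGAN up to a universal factor, although the two losses are not comparable. The guarantee needs only a finite second moment, and it survives training on a number of samples proportional to the latent dimension. We have not determined the best constant in Theorem~\ref{thm:main}. Theorem~\ref{thm:sharp} shows that it is at least $2$. Our proof does not cover first-order WGANs or local minimizers with $r<d$.

\appendices
\section{Proof of \eqref{eq:eta}}
This is a standard argument, due to Schechtman \cite{Schechtman} for norms. The function
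\[
F(z)=W_2\Big(\frac1M\sum_i\delta_{z_i},\ \Nor(0,1)\Big)
\]
is $M^{-1/2}$-Lipschitz on $\R^M$. Let $\mathbf Z$ be the $M\times r$ matrix with rows $Z^{(i)}$, so that $\eta=\sup_{\|u\|=1}F(\mathbf Zu)$. For a fixed unit vector $u$ and $M\ge3$, Bobkov and Ledoux \cite[Corollary 6.14]{BL} show that $\E F(\mathbf Zu)^2\le C(\log\log M)/M$.

For unit vectors $u,v$, the vectors $\mathbf Z(u+v)$ and $\mathbf Z(u-v)$ are independent. Given the first, $F(\mathbf Zu)-F(\mathbf Zv)$ is an odd function of a standard Gaussian vector, with Lipschitz constant $\|u-v\|/\sqrt M$. It has mean zero, so by Gaussian concentration it is sub-Gaussian with that parameter. Dudley's entropy bound on the unit sphere of $\R^r$ gives $\E\eta\le\E F(\mathbf Ze_1)+C\sqrt{r/M}$, and \eqref{eq:eta} follows.

\begin{thebibliography}{99}
\bibitem{WGAN} M. Arjovsky, S. Chintala, and L. Bottou, ``Wasserstein generative adversarial networks,'' in \emph{Proc. ICML}, 2017.
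\bibitem{Deshpande} I. Deshpande, Z. Zhang, and A. G. Schwing, ``Generative modeling using the sliced Wasserstein distance,'' in \emph{Proc. CVPR}, 2018.
\bibitem{Feizi} S. Feizi, F. Farnia, T. Ginart, and D. Tse, ``Understanding GANs: the LQG setting,'' arXiv:1710.10793.
\bibitem{Huang} Y.-J. Huang, H.-H. Shen, Y.-C. Huang, W.-Y. Lin, and S.-C. Lin, ``On optimal solutions of classical and sliced Wasserstein GANs with non-Gaussian data,'' arXiv:2509.06505.
\bibitem{WangWei} B. Wang and P. Wei, ``Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution,'' arXiv:2601.22355.
\bibitem{Zhu} B. Zhu, J. Jiao, and D. Tse, ``Deconstructing generative adversarial networks,'' arXiv:1901.09465.
\bibitem{Bonnotte} N. Bonnotte, ``Unidimensional and evolution methods for optimal transportation,'' Ph.D. dissertation, Universit\'e Paris-Sud, 2013.
\bibitem{Carlier} G. Carlier, A. Figalli, Q. M\'erigot, and Y. Wang, ``Sharp comparisons between sliced and standard 1-Wasserstein distances,'' arXiv:2510.16465.
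\bibitem{NWS} J. Niles-Weed and J. Shkrob, ``Nearly sharp comparison results for sliced and max-sliced Wasserstein distances,'' arXiv:2608.13374.
\bibitem{Zighem} A. Zighem, ``Sharp comparisons of Wasserstein distances with their sliced variants,'' arXiv:2612.02888.
\bibitem{Thurin} G. Thurin, C. Boyer, and K. Nadjahi, ``Convergence rates for distribution matching with sliced optimal transport,'' arXiv:2602.10691.
\bibitem{Nadjahi} K. Nadjahi, A. Durmus, U. \c{S}im\c{s}ekli, and R. Badeau, ``Asymptotic guarantees for learning generative models with the sliced-Wasserstein distance,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Nietert} S. Nietert, R. Sadhu, Z. Goldfeld, and K. Kato, ``Statistical, robustness, and computational guarantees for sliced Wasserstein distances,'' arXiv:2210.09160.
\bibitem{ChenNW} H.-B. Chen and J. Niles-Weed, ``Asymptotics of smoothed Wasserstein distances,'' arXiv:2005.00738.
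\bibitem{Schechtman} G. Schechtman, ``A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1376, Springer, 1989.
\bibitem{BL} S. Bobkov and M. Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol. 261, no. 1259, 2019.
\end{thebibliography}
\end{document}
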